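\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\T}{\mathrm{T}}
\newcommand{\opD}{\mathscr{D}}
\newcommand{\opS}{\mathscr{S}}
\newcommand{\opT}{\mathscr{T}}
\newcommand{\opK}{\mathscr{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wtd}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Stochastic algebraic Riccati equations with semidefinite weights can be solved in
$O(\log\kappa+\log\log(1/\eps))$ steps of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

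\begin{document}
\maketitle

\begin{abstract}
The doubling iteration of Guo and Liang for stochastic algebraic Riccati equations converges
R-quadratically, but with $n$ states and $r-1$ noises its $k$th step involves matrices of order
$r^{2^k}n$. We obtain quadratic convergence without this growth. Suppose that the weights are positive
semidefinite, the control weight is definite, and a semidefinite stabilizing solution exists. We give an
iteration that, in exact arithmetic, reaches accuracy $\eps$ in $O(\log\kappa+\log\log(1/\eps))$ steps,
where $\kappa$ is a condition number and the constant is absolute. Each step factors one generalized Stein
operator on the $n\times n$ symmetric matrices, and $O(\log\kappa\log\log\kappa+\log\log(1/\eps))$ Stein
equations are solved in all. Neither a stabilizing gain nor an estimate of $\kappa$ has to be supplied.
The result holds in discrete and in continuous time.
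\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-quadratic control over an infinite horizon leads to algebraic Riccati equations. For deterministic
systems a standard solver is the doubling iteration \cite{And78,HLL18}, which covers the horizon $2^k$ in
$k$ steps, keeps all matrices of order $n$, and needs no stabilizing initial gain. For systems with $r-1$
multiplicative noises, the discrete-time equation (SDARE) is
\begin{equation}\label{eq:sdare}
X=\sum_{i=0}^{r-1}A_i^{\T}XA_i+Q-M^{\T}\Big(R+\sum_{i=0}^{r-1}B_i^{\T}XB_i\Big)^{-1}M,
\qquad M=L^{\T}+\sum_{i=0}^{r-1}B_i^{\T}XA_i,
\end{equation}
and the continuous-time equation (SCARE) is
\begin{equation}\label{eq:scare}
\begin{gathered}
A_0^{\T}X+XA_0+\sum_{i=1}^{r-1}A_i^{\T}XA_i+Q-M^{\T}\Big(R+\sum_{i=1}^{r-1}B_i^{\T}XB_i\Big)^{-1}M=0,\\
M=L^{\T}+B_0^{\T}X+\sum_{i=1}^{r-1}B_i^{\T}XA_i .
\end{gathered}
\end{equation}
Here $A_i,Q\in\mathbb R^{n\times n}$, $B_i,L\in\mathbb R^{n\times m}$ and $R\in\mathbb R^{m\times m}$.

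Guo and Liang \cite{GL23} carried doubling over to these equations by means of the left semi-tensor
product. For semidefinite weights, under stabilizability and detectability, they proved that the fixed
point iteration converges R-linearly and that doubling converges R-quadratically
\cite[Theorems 2.1, 2.3 and 3.2]{GL23}. They also pointed out the price: the $k$th doubling step uses
matrices of order $r^{2^k}n$. They left the construction of an efficient algorithm open.

Several methods keep the size fixed. Newton's method \cite{DH01} solves one linear matrix equation per
step and is eventually quadratic, but it needs a stabilizing initial gain, and the global rate proved in
\cite{GMS21} depends polynomially on the problem parameters. Homotopy methods are studied in
\cite{ZFCW15}, and spectral shifts are used to find an initial gain in \cite{CWC26,HTGVH26}. Huang, Kuo,
Li and Lin \cite{HKLL24} run deterministic doubling inside a monotonically convergent outer iteration
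and use the result to start Newton's method. Low-rank methods appear in \cite{GL24,AR26}. Finally, the
equations can be written as semidefinite programs \cite{RZ00}, for which the standard interior-point bound
\cite{NN94} has a factor $\sqrt{n+m}$ in front of the logarithm. We know of no published bound for a method
of polynomial size that is both independent of the dimensions and logarithmic in the condition number.

In this paper we prove such a bound. We keep the semidefinite weights of \cite{GL23}, with $R\succ0$, and
otherwise assume only that a semidefinite stabilizing solution $X_\star$ exists. All counts refer to exact
arithmetic. A step of our iteration factors one linear operator of order $n(n+1)/2$. After
$O(\log\kappa)$ steps, each with $O(\log\log\kappa)$ right-hand sides, $j$ further steps with one
right-hand side each give
\[
0\preceq X-X_\star\preceq 2^{-2^j}I
\]
(Theorems~\ref{thm:main} and~\ref{thm:scare}). The condition number $\kappa$ is defined in
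\eqref{eq:kappa} and \eqref{eq:kappac}. For an SDARE with $L=0$ and $Q\succ0$, the number of steps to
relative accuracy $\eps$ is at most
\[
\log_2\kappa_Q+\log_2(\log_2\kappa_Q+6)+\log_2\log_2(1/\eps)+5,
\qquad \kappa_Q=\lambda_{\max}(Q^{-1}X_\star)
\]
(Theorem~\ref{thm:definite}), whereas the doubling iteration of \cite{GL23} can need
$\log_2(\kappa_Q-1)+\log_2\ln(1/\eps)$ steps. In the worst case, therefore, removing the growth costs at
most $O(\log\log\kappa_Q)$ extra steps.

The iteration is a continuation in the weights, and it rests on two facts about \emph{upper solutions},
that is, approximations from above with a semidefinite residual. First, for $Q\succ0$, an upper solution
with small relative error $\eta$ solves exactly a problem whose cost functional differs from the true one
by a relative amount $O(\eta\log^2\kappa_Q)$. The obvious estimate is only $O(\eta\kappa_Q)$. Second,
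certain matrix Pad\'e approximants of the solution, as a function of the weights, are always upper
solutions. Hence an approximant of order $O(\log\log\kappa_Q)$ can serve directly as the next point of
expansion, with no corrector.

The tools are classical. The first fact applies the dyadic splitting known from the logarithmic bound for
triangular truncation \cite{KP70} to the Toeplitz structure found in \cite{GL23}. The second combines the
link between Pad\'e approximation, moments and Krylov spaces \cite{GM10} with the shifting argument of
model predictive control \cite{MRRS00}. Pad\'e predictors are also familiar in numerical continuation
\cite{TVV20}.

The remainder of this section fixes notation and introduces the space of trajectories.
Section~\ref{sec:sdare} treats SDAREs, Section~\ref{sec:scare} transfers the result to SCAREs, and
Section~\ref{sec:conclusion} discusses what remains open.

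\subsection{Notations}

We write $\|\cdot\|$ for the spectral or operator norm, $\rho(\cdot)$ for the spectral radius, and
$\preceq$ for the Loewner order. For a vector, $|x|$ is the Euclidean norm and $|x|_X^2=x^{\T}Xx$. From now
on $\log$ means $\log_2$, and $0<\eps\le1/4$. A quadratic form $J(h)$ and its symmetric bilinear form
$J(h,h')$ share one symbol. All constants in $O(\cdot)$ are absolute.

Let $A\in\mathbb R^{rn\times n}$ and $B\in\mathbb R^{rn\times m}$ be the block columns formed by the $A_i$
and the $B_i$. For a gain $F\in\mathbb R^{m\times n}$ and symmetric $Z$ put
\[
\opS_F(Z)=\sum_{i=0}^{r-1}(A_i+B_iF)^{\T}Z(A_i+B_iF).
\]
We call $I-\opS_F$ a \emph{Stein operator} and $Z-\opS_F(Z)=C$ a \emph{Stein equation}. The gain is
\emph{stabilizing} if $\rho(\opS_F)<1$. Since $\opS_F$ preserves the order, this is equivalent to the
convergence of $\sum_t\opS_F^t(I)$, and it holds whenever $Z-\opS_F(Z)\succ0$ for some $Z\succeq0$.

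\subsection{Trajectories}

The vectors of length $r^tn$ on which the semi-tensor products of \cite{GL23} act are conveniently indexed
by words. They occur below only in proofs. Let $\omega$ run over the finite words in the letters
$0,\dots,r-1$, and let $\emptyset$ be the empty word. A \emph{trajectory} is a family
$h=(x_\omega,u_\omega)_\omega$ with
\[
x_{\omega i}=A_ix_\omega+B_iu_\omega .
\]
The square summable trajectories form a Hilbert space $\cH$, and those with $x_\emptyset=0$ form a closed
subspace $\cH_0$. The shift $\sigma_ih=(x_{i\omega},u_{i\omega})_\omega$ is a trajectory that starts at
$A_ix_\emptyset+B_iu_\emptyset$.

The family of all $x_\omega$ with $\omega$ of length $t$ is denoted by $\bx_t$, and $\|\bx_t\|_Z^2$ is the
sum of $|x_\omega|_Z^2$ over these words. On a \emph{closed-loop} trajectory, where
$u_\omega=Fx_\omega$, we have $\|\bx_t\|_Z^2=x_\emptyset^{\T}\opS_F^t(Z)x_\emptyset$. So $F$ is
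stabilizing exactly when all its closed-loop trajectories lie in $\cH$.

\begin{lemma}\label{lm:gain}
Let $F$ be stabilizing and $\Omega\succ0$. Suppose that
\begin{equation}\label{eq:Gamma}
(I-\opS_F)^{-1}(I)\preceq\Gamma I,\qquad B\Omega^{-1}B^{\T}\preceq\Gamma I .
\end{equation}
Then every trajectory satisfies, with $v_\omega=u_\omega-Fx_\omega$,
\[
\sum_\omega|x_\omega|^2\le4\Gamma^4\Big(|x_\emptyset|^2+\sum_\omega|v_\omega|_\Omega^2\Big).
\]
\end{lemma}

\begin{proof}
The matrix $Z=(I-\opS_F)^{-1}(I)$ satisfies $I\preceq Z\preceq\Gamma I$ and
$\opS_F(Z)=Z-I\preceq(1-1/\Gamma)Z$. Hence $\|\bx_0\|_Z\le\Gamma|x_\emptyset|$ and
$\|\bx_{t+1}\|_Z\le(1-1/\Gamma)^{1/2}\|\bx_t\|_Z+\Gamma\|\bv_t\|_\Omega$. Now use Young's convolution
inequality and $\sum_{t\ge0}(1-1/\Gamma)^{t/2}\le2\Gamma$.
\end{proof}

\section{SDARE}\label{sec:sdare}

Throughout this section we assume:
\begin{enumerate}[(D1)]
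\item $R\succ0$ and $\begin{bmatrix}Q&L\\L^{\T}&R\end{bmatrix}\succeq0$;
\item \eqref{eq:sdare} has a solution $X_\star\succeq0$ that is stabilizing, meaning that its gain
$-(R+\sum_iB_i^{\T}X_\star B_i)^{-1}M$ is stabilizing.
\end{enumerate}
After replacing $A_i$ by $A_i-B_iR^{-1}L^{\T}$ and $Q$ by $Q-LR^{-1}L^{\T}$, we may and do take $L=0$.
Stabilizability and detectability then imply (D2); see \cite[Section 2]{GL23}. We will not use
detectability.

The iteration changes the weights, so we make them explicit. A \emph{weight} is a pair $W=(Q,R)$ with
$Q\succeq0$ and $R\succ0$. Weights are ordered componentwise. For $X\succeq0$ and $h\in\cH$ put
\begin{gather*}
\Omega_X=R+B^{\T}(I_r\otimes X)B,\qquad F_X=-\Omega_X^{-1}B^{\T}(I_r\otimes X)A,\\
\opD_W(X)=Q+F_X^{\T}RF_X+\opS_{F_X}(X),\qquad
J_W(h)=\sum_\omega\big(|x_\omega|_Q^2+|u_\omega|_R^2\big).
\end{gather*}
The SDARE reads $X=\opD_W(X)$. Completing the square gives
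\begin{equation}\label{eq:square}
|x|_Q^2+|u|_R^2+\sum_i|A_ix+B_iu|_X^2=x^{\T}\opD_W(X)x+|u-F_Xx|_{\Omega_X}^2 .
\end{equation}
Minimizing over $u$ shows that $\opD_W$ is monotone and that
\begin{equation}\label{eq:subhom}
\opD_W(cX)\preceq Q+c\,(\opD_W(X)-Q)\preceq c\,\opD_W(X)\qquad(c\ge1).
\end{equation}
Let $\Delta=X-\opD_W(X)$ be the \emph{residual}, and let $v_\omega=u_\omega-F_Xx_\omega$. Summing
\eqref{eq:square} over all words gives
\begin{equation}\label{eq:energy}
J_W(h)+\sum_\omega x_\omega^{\T}\Delta x_\omega=|x_\emptyset|_X^2+\sum_\omega|v_\omega|_{\Omega_X}^2
\qquad(h\in\cH).
\end{equation}
The identities \eqref{eq:square} and \eqref{eq:energy} are algebraic, and remain valid for indefinite $Q$
and $X$ as long as $\Omega_X\succ0$. If the weight $W$ has a stabilizing solution $X_W$, then
\eqref{eq:energy} shows that
\begin{equation}\label{eq:value}
x^{\T}X_Wx=\min\{J_W(h): h\in\cH,\ x_\emptyset=x\}.
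\end{equation}
In particular $X_W$ is unique and is monotone in $W$.

\begin{definition}
A matrix $X$ is an \emph{upper solution} for $W$ if $X\succeq X_W$ and $\Delta=X-\opD_W(X)\succeq0$. Its
\emph{anchor} is the weight $\wtd W=(Q+\Delta,R)$.
\end{definition}

\begin{lemma}\label{lm:upper}
\begin{enumerate}
\item If $X$ is an upper solution for $W$, then $\sum_{t\ge0}\opS_{F_X}^t(\Delta)\preceq X-X_W$, and $X$
is the stabilizing solution for its anchor.
\item Suppose that $Q\succ0$ and that some gain is stabilizing. Then $X_W$ exists, and every $X\succeq0$
with $X\succeq\opD_W(X)$ is an upper solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1 put $E=X-X_W\succeq0$ and $G=F_X-F_{X_W}$. Identity \eqref{eq:square} at $X_W$, with $u=F_Xx$,
gives $E=\Delta+G^{\T}\Omega_{X_W}G+\opS_{F_X}(E)$. Hence
\[
\sum_{t\ge0}\opS_{F_X}^t\big(\Delta+G^{\T}\Omega_{X_W}G\big)\preceq E .
\]
This proves the inequality. It also shows that $u_\omega-F_{X_W}x_\omega=Gx_\omega$ is square summable on
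each closed-loop trajectory of $F_X$. By Lemma~\ref{lm:gain} for $F_{X_W}$, these trajectories lie in
$\cH$, so $F_X$ is stabilizing. Clearly $X=\opD_{\wtd W}(X)$.

For item 2, let $X\succeq0$ and $X\succeq\opD_W(X)$. Then $X-\opS_{F_X}(X)\succeq Q\succ0$, so $F_X$ is
stabilizing. The sequence $\opD_W^t(0)$ is nondecreasing and is bounded by
$(I-\opS_F)^{-1}(Q+F^{\T}RF)$ for any stabilizing $F$. Its limit is thus a stabilizing solution. Finally,
\eqref{eq:energy} on the closed-loop trajectories of $F_X$, together with \eqref{eq:value}, gives
$X\succeq X_W$.
\end{proof}

\subsection{Toeplitz structure and backward error}

For $Q\succ0$ define
\[
\ell_Q(X)=\min\{\ell\in\mathbb Z:\ \ell\ge4,\ X\preceq2^{\ell-4}Q\}.
\]
This integer can be found by semidefiniteness tests. If an upper solution has relative error $\eta$, then
Lemma~\ref{lm:upper} gives only $\Delta\preceq\eta2^{\ell-4}Q$. So the anchor need not be close to $W$.
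The two cost functionals are nevertheless close on trajectories.

\begin{theorem}[Backward error of upper solutions]\label{thm:backward}
Let $Q\succ0$, let $X$ be an upper solution for $W$ with anchor $\wtd W$, and put $\ell=\ell_Q(X)$. If
$X-X_W\preceq\eta X$, then
\[
(1-\eta\ell^2)J_{\wtd W}(h)\le J_W(h)\le J_{\wtd W}(h)\qquad\text{for all }h\in\cH .
\]
\end{theorem}

\begin{proof}
The second inequality holds because $\Delta\succeq0$. For the first, write $\opS=\opS_{F_X}$,
$\Omega=\Omega_X$ and $\lambda=2^{\ell-4}$. Note that $X\succeq Q\succ0$. We have
\begin{equation}\label{eq:three}
\|\bx_{t+1}\|_X^2\le\|\bx_t\|_X^2+\|\bv_t\|_\Omega^2,\qquad
\opS(X)\preceq X-Q\preceq \mathrm e^{-1/\lambda}X,\qquad
\sum_{t\ge0}\opS^t(\Delta)\preceq\eta X .
\end{equation}
The first two statements follow from \eqref{eq:square}, $\opD_W(X)\preceq X$ and $X\preceq\lambda Q$, and
the third from Lemma~\ref{lm:upper}.

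Describe a trajectory by the inputs $g_0=X^{1/2}x_\emptyset$ and $g_t=\Omega^{1/2}\bv_{t-1}$ for $t\ge1$,
and take $y_t=\Delta^{1/2}\bx_t$ as outputs, the matrices acting word by word. Then $y=\opT g$, where
$\opT=(\opT_{ts})_{t,s\ge0}$ is block lower triangular. Apart from its first block column and the ordering
of entries, $\opT$ is the Toeplitz-like matrix of \cite[Theorem 2.2]{GL23} for the closed-loop system. By
\eqref{eq:energy},
\[
J_{\wtd W}(h)=\|g\|^2,\qquad J_{\wtd W}(h)-J_W(h)=\|y\|^2 .
\]
It suffices to show that $\|\opT\|\le\ell\sqrt\eta$.

Let $c\le c'$, and suppose that $g_s=0$ for $s>c$. Then $\|\bx_c\|_X\le\|g\|$ by \eqref{eq:three}, and the
trajectory is closed-loop from level $c$ on. The other two parts of \eqref{eq:three} give
\[
\sum_{t\ge c'}\|y_t\|^2\le\eta\|\bx_{c'}\|_X^2\le\eta\,\mathrm e^{-(c'-c)/\lambda}\|g\|^2 .
\]
In other words,
\begin{equation}\label{eq:corner}
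\big\|(\opT_{ts})_{t\ge c',\,s\le c}\big\|\le\sqrt\eta\,\mathrm e^{-(c'-c)/(2\lambda)} .
\end{equation}

Cut the indices $0,1,2,\dots$ into consecutive windows of length $2\lambda=2^{\ell-3}$, and split $\opT$
into the following pieces:
\begin{itemize}
\item the diagonal $t=s$;
\item for each $q=1,\dots,\ell-3$, the entries for which $s$ lies in the first half and $t$ in the second
half of the same dyadic interval $[a2^q,(a+1)2^q)$;
\item for each $j\ge1$, the entries for which the window of $t$ is the $j$th after the window of $s$.
\end{itemize}
Every pair $t\ge s$ occurs exactly once. Each piece consists of rectangular blocks with disjoint rows and
disjoint columns, so its norm is the supremum of their norms. By \eqref{eq:corner}, each piece of the
first two kinds has norm at most $\sqrt\eta$, and the $j$th piece of the third kind has norm at most
$\sqrt\eta\,\mathrm e^{-(j-1)}$. Therefore
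\[
\|\opT\|\le\sqrt\eta\,\Big(1+(\ell-3)+\frac1{1-\mathrm e^{-1}}\Big)\le\ell\sqrt\eta .\qedhere
\]
\end{proof}

\subsection{Hankel structure and Pad\'e steps}

Suppose that we know the stabilizing solution $Y_0$ for a weight $\wtd W=(Q_0,R_0)$, with gain $F_0$, and
that we want the one for $W=(Q,R)$. Put $Q_1=Q-Q_0$ and $R_1=R-R_0$, and put $Q_j=0$, $R_j=0$ for $j\ge2$.

The derivative of $Y\mapsto Y-\opD_{\wtd W}(Y)$ at $Y_0$ is the invertible operator $I-\opS_{F_0}$. So for
$z$ near $0$, the SDARE with coefficients $Q(z)=Q_0+zQ_1$ and $R(z)=R_0+zR_1$ has an analytic solution
$Y(z)=\sum_jY_jz^j$ with a stabilizing gain $F(z)=\sum_jF_jz^j$. Let $\Omega(z)$ and $M(z)$ have the
coefficients
\[
\Omega_j=R_j+B^{\T}(I_r\otimes Y_j)B,\qquad M_j=R_jF_0+B^{\T}(I_r\otimes Y_j)(A+BF_0).
\]
Then $M_0=0$. Substituting $u=F_0x+w$ in \eqref{eq:square} and minimizing over $w$ gives
\[
\Omega(z)(F(z)-F_0)=-M(z),\qquad
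Y(z)=Q(z)+F_0^{\T}R(z)F_0+\opS_{F_0}(Y(z))+M(z)^{\T}(F(z)-F_0).
\]
Thus, for $j\ge1$,
\begin{equation}\label{eq:taylor}
Y_j-\opS_{F_0}(Y_j)=Q_j+F_0^{\T}R_jF_0+\sum_{l=1}^{j-1}M_l^{\T}F_{j-l},\qquad
\Omega_0F_j=-M_j-\sum_{l=1}^{j-1}\Omega_lF_{j-l}.
\end{equation}

\begin{definition}
The \emph{Pad\'e step of order $p\ge0$} from $\wtd W$ to $W$ computes $Y_1,\dots,Y_{2p+1}$ from
\eqref{eq:taylor} and returns
\begin{equation}\label{eq:pade}
P_p=Y_0+Y_1-V^{\T}H^{\dagger}V,\qquad
H=\big[Y_{i+j+1}-Y_{i+j}\big]_{i,j=1}^p,\qquad
V=\begin{bmatrix}Y_2\\ \vdots\\ Y_{p+1}\end{bmatrix}.
\end{equation}
Here $H^\dagger$ is the pseudoinverse, and $P_0=Y_0+Y_1$. If $\wtd W$ is the anchor of an upper solution
$X$ for $W$ itself, then $P_0=X-(I-\opS_{F_X})^{-1}(\Delta)$ is the usual \emph{Newton step}.
\end{definition}

A Pad\'e step solves $2p+1$ Stein equations with the same operator. The remaining work is one
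factorization of $\Omega_0$, $O((p+1)^2)$ matrix products, and one linear system of order $pn$. The proof
below shows that this system is semidefinite and consistent, so elimination suffices to solve it.

\begin{theorem}[Pad\'e steps give upper solutions]\label{thm:pade}
Suppose that $\wtd W$ and $W$ have stabilizing solutions.
\begin{enumerate}
\item For every $p$, the matrix $P_p$ is an upper solution for $W$, and $P_p\preceq P_0$. If
$J_W\le bJ_{\wtd W}$ on $\cH$, then $P_0\preceq bY_0$.
\item If $0<a<b$ and $aJ_{\wtd W}\le J_W\le bJ_{\wtd W}$ on $\cH_0$, then
\[
P_p-X_W\preceq4\bigg(\frac{\sqrt{b/a}-1}{\sqrt{b/a}+1}\bigg)^{2p}(P_0-X_W).
\]
\item Let $\wtd W$ be the anchor of an upper solution $X$ for $W$. If $0\le\delta<1$ and
$(1-\delta)J_{\wtd W}\le J_W$ on $\cH_0$, then $P_0-X_W\preceq\delta(X-X_W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first identify $P_p$ as a minimal cost. Write $\wtd J=J_{\wtd W}$ and $J'=J_W-\wtd J$. Let
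$\Psi(z)x\in\cH$ be the closed-loop trajectory of $F(z)$ that starts at $x$. Its states are obtained by
applying $(I-\mathscr A(z))^{-1}$ to the family that equals $x$ at $\emptyset$ and $0$ elsewhere. Here
$\mathscr A(z)$ is the bounded operator that places $(A_i+B_iF(z))x_\omega$ at the word $\omega i$. It is
analytic in $z$, and $\rho(\mathscr A(0))=\rho(\opS_{F_0})^{1/2}<1$. Hence $\Psi(z)=\sum_j\Psi_jz^j$ is
analytic near $0$. The trajectory $\Psi_0x$ starts at $x$, and $\Psi_jx\in\cH_0$ for $j\ge1$.

Polarizing \eqref{eq:energy} at $Y(z)$ gives $(\wtd J+zJ')(\Psi(z)x,h)=x^{\T}Y(z)y$ for every $h\in\cH$
that starts at $y$. With $\Psi_{-1}=0$, the coefficient of $z^j$ is
\begin{equation}\label{eq:orth}
\wtd J(\Psi_jx,h)+J'(\Psi_{j-1}x,h)=x^{\T}Y_jy .
\end{equation}
The case $j=0$ shows that $\wtd J(\Psi_0x,\Psi_0y)=x^{\T}Y_0y$ and that $\Psi_0x$ is $\wtd J$-orthogonal
to $\cH_0$. Taking $h=\Psi_0y$ then gives $J'(\Psi_jx,\Psi_0y)=x^{\T}Y_{j+1}y$. For $j\ge1$, two uses of
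\eqref{eq:orth} with $h\in\cH_0$ give
\[
J'(\Psi_ix,\Psi_jy)=-\wtd J(\Psi_{i+1}x,\Psi_jy)=J'(\Psi_{i+1}x,\Psi_{j-1}y).
\]
Consequently
\[
J'(\Psi_ix,\Psi_jy)=x^{\T}Y_{i+j+1}y\quad(i,j\ge0),\qquad
\wtd J(\Psi_ix,\Psi_jy)=-x^{\T}Y_{i+j}y\quad(i,j\ge1).
\]
So on the space $\mathcal V=\{\sum_{j=0}^p\Psi_jc_j:\ c_j\in\mathbb R^n\}$ the nonnegative form $J_W$ has
the Gram matrix $\left[\begin{smallmatrix}Y_0+Y_1&V^{\T}\\V&H\end{smallmatrix}\right]$. The initial state
of such a trajectory is $c_0$, and \eqref{eq:pade} is the Schur complement of $H$. Thus
\begin{equation}\label{eq:ritz}
x^{\T}P_px=\min\{J_W(h):\ h\in\mathcal V,\ x_\emptyset=x\}.
\end{equation}

\emph{Item 1.} By \eqref{eq:value} and \eqref{eq:ritz}, $X_W\preceq P_p\preceq P_0$. The bound on $P_0$
follows from $x^{\T}P_0x=J_W(\Psi_0x)$. Comparing coefficients in
\[
\sigma_i\Psi(z)=\Psi(z)(A_i+B_iF(z))
\]
shows that $\sigma_i\mathcal V\subseteq\mathcal V$. Let $h$ attain the minimum in \eqref{eq:ritz}, and put
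$u=u_\emptyset$. Applying \eqref{eq:ritz} to each $\sigma_ih$ and then \eqref{eq:square}, we get
\[
x^{\T}P_px=|x|_Q^2+|u|_R^2+\sum_iJ_W(\sigma_ih)
\ge|x|_Q^2+|u|_R^2+\sum_i|A_ix+B_iu|_{P_p}^2\ge x^{\T}\opD_W(P_p)x .
\]

\emph{Item 2.} Fix $x$. Let $h_\star$ attain the minimum in \eqref{eq:value}, and put
$e=h_\star-\Psi_0x\in\cH_0$. Since $h_\star$ is $J_W$-orthogonal to $\cH_0$,
\begin{equation}\label{eq:error}
J_W(e)=x^{\T}(P_0-X_W)x,\qquad J_W(e,h)=-J_W(\Psi_0x,h)=-J'(\Psi_0x,h)\quad(h\in\cH_0).
\end{equation}
By \eqref{eq:energy} and Lemma~\ref{lm:gain}, $\wtd J$ is an equivalent inner product on $\cH_0$. Let
$\opK$ be the self-adjoint operator that represents $J_W$ in this inner product. Its spectrum lies in
$[a,b]$. From \eqref{eq:orth} and \eqref{eq:error},
\[
\opK e=\Psi_1x,\qquad \Psi_{j+1}x=(I-\opK)\Psi_jx\quad(j\ge1).
\]
If $\varphi$ is a real polynomial of degree at most $p$ with $\varphi(0)=1$, then $e-\varphi(\opK)e$ is a
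combination of $\Psi_1x,\dots,\Psi_px$. Hence $h_\star-\varphi(\opK)e$ is admissible in \eqref{eq:ritz},
and
\[
x^{\T}(P_p-X_W)x\le J_W(\varphi(\opK)e)\le\max_{[a,b]}\varphi^2\cdot J_W(e).
\]
The normalized Chebyshev polynomial for $[a,b]$ gives the stated bound.

\emph{Item 3.} Now $Y_0=X$, and $J_\Delta:=-J'$ is nonnegative on $\cH$. We have
$J_\Delta(e)\le\frac{\delta}{1-\delta}J_W(e)$ and $J_\Delta(\Psi_0x)=x^{\T}(X-P_0)x$. By \eqref{eq:error}
and the Cauchy--Schwarz inequality,
\[
J_W(e)^2=J_\Delta(\Psi_0x,e)^2\le x^{\T}(X-P_0)x\cdot\frac{\delta}{1-\delta}J_W(e).
\]
So $(1-\delta)(P_0-X_W)\preceq\delta(X-P_0)$. Add $\delta(P_0-X_W)$ to both sides.
\end{proof}

The two theorems single out a neighbourhood of the solution that can be carried from one weight to the
next.

\begin{definition}
Let $Q\succ0$. An upper solution $X$ is \emph{centered} for $W$ if
$X\preceq\big(1+\frac1{2\ell^2}\big)X_W$, where $\ell=\ell_Q(X)$.
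\end{definition}

\begin{lemma}\label{lm:step}
Let $X$ be centered for $W$.
\begin{enumerate}
\item The Newton iterates $X^{(j)}$ from $X^{(0)}=X$ are centered for $W$, and
$X^{(j)}-X_W\preceq2^{-2^j}X_W$.
\item Let $W^+=(Q^+,R^+)$ satisfy $cW\preceq W^+\preceq4cW$ with $c=1$ or $c=1/4$. Let $P$ be the result
of the Pad\'e step of order
\begin{equation}\label{eq:order}
p=\lceil\log\ell_{Q^+}(4X)\rceil+4
\end{equation}
from the anchor of $X$ to $W^+$. Then $P$ is centered for $W^+$. More precisely,
\begin{equation}\label{eq:slack}
P\preceq\Big(1+\frac1{8\,\ell_{Q^+}(P)^2}\Big)X_{W^+}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=\ell_Q(X)$. By Theorem~\ref{thm:pade}(1) with $b=1$, the Newton iterates are nonincreasing upper
solutions, so $\ell_Q(X^{(j)})\le\ell$. Suppose that $X^{(j)}-X_W\preceq\theta\ell^{-2}X_W$ with
$\theta\le1/2$. Theorem~\ref{thm:backward} allows $\delta=\theta$ in Theorem~\ref{thm:pade}(3), and so
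$X^{(j+1)}-X_W\preceq\theta^2\ell^{-2}X_W$. For $j=0$ we can take $\theta=1/2$. This proves item 1.

For item 2, Theorem~\ref{thm:backward} gives $\frac12J_{\wtd W}\le J_W\le J_{\wtd W}$. Hence
\[
\tfrac c2J_{\wtd W}\le J_{W^+}\le4cJ_{\wtd W}\quad\text{on }\cH .
\]
By \eqref{eq:value} and Theorem~\ref{thm:pade}(1), $P$ is an upper solution for $W^+$ with
$P\preceq P_0\preceq4cX\preceq8X_{W^+}$. In particular $\ell_{Q^+}(P)\le\ell_{Q^+}(4X)$. Since
$(\sqrt8-1)/(\sqrt8+1)<1/2$, Theorem~\ref{thm:pade}(2) yields
\[
P-X_{W^+}\preceq28\cdot4^{-p}X_{W^+}\preceq\frac{28}{256\,\ell_{Q^+}(4X)^2}X_{W^+},
\]
which implies \eqref{eq:slack}.
\end{proof}

We call the step in item 2 a \emph{continuation step} from $W$ to $W^+$. Item 1 is of some interest by
itself: among upper solutions, Newton's method is quadratic as soon as the relative error is below
$1/(2\ell^2)$, whatever the dimensions.

\subsection{Pad\'e iteration for a definite state weight}

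Let $W=(Q,R)$ be the given weight, and suppose in this subsection that $Q\succ0$. Put
$\kappa_Q=\lambda_{\max}(Q^{-1}X_\star)\ge1$. To start without a stabilizing gain, enlarge the system by
auxiliary inputs,
\[
x_{\omega i}=A_ix_\omega+B_iu_\omega+d_{\omega,i},
\]
and charge $s\sum_i|d_{\omega,i}|_Q^2$ for them. The input matrix becomes $[\,B\ \ I_{rn}\,]$, and the
weight becomes
\[
W_s=\big(Q,\ \operatorname{diag}(R,\,sI_r\otimes Q)\big).
\]
The results above apply to the enlarged system. Minimizing over the auxiliary inputs first shows that its
Riccati map is, for $X\succ0$,
\[
\opD_s(X)=\opD_W(X:sQ),\qquad\text{where } X:Y=(X^{-1}+Y^{-1})^{-1}.
\]
Its stabilizing solution $X(s)$ exists by Lemma~\ref{lm:upper}, and $Q\preceq X(s)\preceq X_\star$ by
\eqref{eq:value}.

The \emph{Pad\'e iteration} is the following. In it, $\ell=\ell_Q(X)$ and $\lambda=2^{\ell-4}$ refer to
the current $X$.
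\begin{enumerate}[(P1)]
\item Set $s=1$, $X=\opD_W(Q)$ and $N=\lceil\log(2\ell^2)\rceil$. Apply $X\leftarrow\opD_1(X)$ $N$ times.
\item Take a continuation step from $W_s$ to $W_{4s}$ and set $s\leftarrow4s$. Repeat until
$s\ge8\lambda^2\ell^2$.
\item Set $X\leftarrow X/(1-\lambda^2/s)$ and drop the auxiliary inputs.
\item Take Newton steps for $W$.
\end{enumerate}
Stein equations occur only in (P2) and (P4).

\begin{theorem}[Convergence of Pad\'e iteration for definite state weights]\label{thm:definite}
Assume \textup{(D1)}, \textup{(D2)}, $L=0$ and $Q\succ0$. Then \textup{(P1)} takes $O(\log\log(4\kappa_Q))$
evaluations of $\opD_W$, and \textup{(P2)} ends after at most
\[
\log\kappa_Q+\log(\log\kappa_Q+6)+4
\]
steps, each of order $p\le\lceil\log(\log\kappa_Q+8)\rceil+4$. After $j\ge0$ steps of \textup{(P4)}, the
gain $F_X$ is stabilizing and
\[
X_\star\preceq X\preceq\big(1+2^{-2^j}\big)X_\star .
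\]
\end{theorem}

\begin{proof}
First consider (P1), and put $Y=X(1)$. The bound on $N$ follows from $\opD_W(Q)\preceq X_\star$. Since
$X:Q\preceq Q$ for all $X\succ0$, the initial matrix satisfies $\opD_1(X)\preceq X$. So the iterates are
nonincreasing upper solutions for $W_1$. From $Y\succeq Q$ we get $Q\preceq2(Y:Q)$, and then
$\opD_W(Q)\preceq2Y$ by \eqref{eq:subhom}. If $X\preceq(1+\eta)Y$, then $Y^{-1}\preceq Q^{-1}$ gives
\[
X^{-1}+Q^{-1}\succeq\frac{Y^{-1}}{1+\eta}+Q^{-1}\succeq\frac{2+\eta}{2+2\eta}\,(Y^{-1}+Q^{-1}).
\]
Hence $X:Q\preceq(1+\eta/2)(Y:Q)$, and $\opD_1(X)\preceq(1+\eta/2)Y$. The relative error after (P1) is thus
at most $2^{-N}$. As $\ell$ has not increased, $X$ is centered for $W_1$.

Next consider (P2). We have $W_s\preceq W_{4s}\preceq4W_s$, so by Lemma~\ref{lm:step}(2) every iterate is
centered for the current $W_s$. In particular $X\preceq\frac{33}{32}X_\star$. This gives
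\[
\lambda\le\tfrac{33}{16}\kappa_Q,\qquad \ell\le\log\kappa_Q+6,\qquad \ell_Q(4X)\le\log\kappa_Q+8,
\]
and the bound on $p$ follows. After $k$ steps $s=4^k$, so the loop has ended once $k\ge1$ and
$2^k\ge\frac{33}{16}\sqrt8\,\kappa_Q(\log\kappa_Q+6)$. Since $\frac{33}{16}\sqrt8<8$, the bound on the
number of steps follows.

Finally let $X$, $s$, $\ell$, $\lambda$ be as at the end of (P2), and put $c=1/(1-\lambda^2/s)$. From
$X\preceq\lambda Q$ we get $X\preceq(1+\lambda/s)(X:sQ)$. By \eqref{eq:subhom} and $\opD_s(X)\preceq X$,
\[
\opD_W(cX)\preceq Q+c\Big(1+\frac\lambda s\Big)(X-Q)
\preceq cX+\Big(1-c+\frac{c\lambda^2}s\Big)Q=cX .
\]
So $cX$ is an upper solution for $W$, by Lemma~\ref{lm:upper}(2). Put $t=1/(8\ell^2)\le1/128$. Then
$c\le1/(1-t)$, so $\ell_Q(cX)\le\ell+1\le\frac54\ell$. By \eqref{eq:slack} and $X(s)\preceq X_\star$,
\[
cX\preceq\frac{1+t}{1-t}X_\star\preceq\Big(1+\frac{0.26}{\ell^2}\Big)X_\star
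\preceq\Big(1+\frac1{2\,\ell_Q(cX)^2}\Big)X_\star .
\]
Thus $cX$ is centered for $W$. Lemmas~\ref{lm:step}(1) and~\ref{lm:upper}(1) finish the proof.
\end{proof}

To compare this with doubling, take $n=1$, $B=0$, $Q=1$ and $\sum_iA_i^2=1-1/\kappa_Q$ with
$\kappa_Q\ge2$. The $k$th doubling iterate of \cite{GL23} is $\opD_W^{2^k}(0)$, and its relative error is
$(1-1/\kappa_Q)^{2^k}$. Accuracy $\eps$ therefore requires
\[
k\ge\log(\kappa_Q-1)+\log\ln(1/\eps),
\]
and by then the matrices have order at least $r^{(\kappa_Q-1)\ln(1/\eps)}$. The number of steps in
Theorem~\ref{thm:definite} exceeds this lower bound by $O(\log\log(4\kappa_Q))$. The largest matrices in the
Pad\'e iteration have orders $n(n+1)/2$, $m+rn$ and $pn$.

\subsection{Pad\'e iteration for a semidefinite state weight}

For general $Q\succeq0$, let $\gamma\ge1$ be the least constant such that
\begin{equation}\label{eq:gamma}
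\sum_\omega|x_\omega|^2\le\gamma\big(|x_\emptyset|^2+J_W(h)\big)\qquad(h\in\cH),
\end{equation}
and define the condition number
\begin{equation}\label{eq:kappa}
\kappa=\max\{4,\ \gamma(1+\|X_\star\|)\}.
\end{equation}
For an upper solution $X$, let $\Gamma(X)$ be the least power of two that satisfies \eqref{eq:Gamma} with
$F=F_X$ and $\Omega=\Omega_X$. Computing it takes one Stein equation.

\begin{lemma}\label{lm:kappa}
We have $\gamma\le4\Gamma(X_\star)^4<\infty$. Every upper solution $X$ for $W$ satisfies
$\Gamma(X)\le2\gamma(1+\|X\|)$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lm:gain} and \eqref{eq:energy} at $X_\star$. For the second, the
closed-loop trajectory of $F_X$ from $x$ costs at most $|x|_X^2$, by \eqref{eq:energy}. So \eqref{eq:gamma}
gives $(I-\opS_{F_X})^{-1}(I)\preceq\gamma(1+\|X\|)I$. The trajectory in $\cH_0$ with $v_\emptyset=v$ and
all other $v_\omega=0$ costs at most $|v|_{\Omega_X}^2$, and its first level is $Bv$. So
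$|Bv|^2\le\gamma|v|_{\Omega_X}^2$ for all $v$, that is, $B\Omega_X^{-1}B^{\T}\preceq\gamma I$.
\end{proof}

Thus $\log\kappa$ agrees up to constant factors with $\log\big((2+\|X_\star\|)\Gamma(X_\star)\big)$. It is
determined by the norms of the solution, of the inverse closed-loop Stein operator, and of
$B\Omega_{X_\star}^{-1}B^{\T}$.

We now add a multiple of the identity to $Q$ and remove it by continuation. Put $\mu_k=4^{-k}$ and
$W^{(k)}=(Q+\mu_kI,R)$.
\begin{enumerate}[(S1)]
\item Run (P1)--(P3) for the weight $W^{(0)}$.
\item For $k=1,2,\dots$, take a continuation step from $W^{(k-1)}$ to $W^{(k)}$. If $k$ is a power of two,
then also take Newton steps for $W^{(k)}$ until $X-\opD_{W^{(k)}}(X)\preceq\mu_kI$, compute $\Gamma(X)$,
and leave the loop if
\begin{equation}\label{eq:test}
128\,\mu_k\,\Gamma(X)^8\le1 .
\end{equation}
\item Take Newton steps for $W$.
\end{enumerate}
Each computation of $\Gamma(X)$ counts as a step. The procedure uses only the coefficients of the
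equation.

\begin{theorem}[Convergence of Pad\'e iteration for SDAREs]\label{thm:main}
Assume \textup{(D1)} and \textup{(D2)}. Then \textup{(S1)} and \textup{(S2)} end after $O(\log\kappa)$
steps, each of which solves $O(\log\log\kappa)$ Stein equations with one operator. After $j\ge0$ steps of
\textup{(S3)}, the gain $F_X$ is stabilizing and
\[
0\preceq X-X_\star\preceq2^{-2^j}I .
\]
Hence $\|X-X_\star\|\le\eps$ is reached with $O(\log\kappa+\log\log(1/\eps))$ Stein operators and
\[
O\big(\log\kappa\,\log\log\kappa+\log\log(1/\eps)\big)
\]
Stein equations, all for $n\times n$ unknowns.
\end{theorem}

\begin{proof}
By \eqref{eq:gamma}, the optimal trajectory for $W$ from $x$ satisfies
$\sum_\omega|x_\omega|^2\le\kappa|x|^2$. Using it in \eqref{eq:value} for $W^{(k)}$ gives
\[
X_\star\preceq X_{W^{(k)}}\preceq X_\star+\mu_k\kappa I\preceq2\kappa I .
\]
So Theorem~\ref{thm:definite} applies to $W^{(0)}$ with $\kappa_{Q+I}\le2\kappa$. By that theorem and its
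proof, (S1) has the stated cost and returns a centered matrix for $W^{(0)}$.

Since $\frac14W^{(k-1)}\preceq W^{(k)}\preceq W^{(k-1)}$, Lemma~\ref{lm:step} shows that every iterate in
(S2) is centered for the current $W^{(k)}$. It is therefore an upper solution for $W$, and
$\|X\|\le3\kappa$. Lemma~\ref{lm:kappa} gives $\Gamma(X)\le8\kappa^2$. So \eqref{eq:test} holds whenever
$k\ge8\log\kappa+16$, and the loop ends at some $k\le16\log\kappa+32$.

For these $k$ we have $\ell_{Q+\mu_kI}(4X)=O(\log\kappa)$, so the orders \eqref{eq:order} are
$O(\log\log\kappa)$. After $j$ Newton steps for $W^{(k)}$, the residual is at most
$X-X_{W^{(k)}}\preceq2\kappa\,2^{-2^j}I$, by Lemmas~\ref{lm:upper}(1) and~\ref{lm:step}(1). Each run of
Newton steps in (S2) thus has length $O(\log\log\kappa)$. There are $O(\log\log\kappa)$ runs, so together
they add $O(\log\kappa)$ steps.

It remains to treat (S3). Let $X$ be the matrix that passes \eqref{eq:test}, and put $\mu=\mu_k$ and
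$g=4\Gamma(X)^4$. Then $8\mu g^2\le1$, and the residual of $X$ for $W$ satisfies
$0\preceq\Delta\preceq2\mu I$. By \eqref{eq:energy} and Lemma~\ref{lm:gain},
\[
J_W(h)\ge|x_\emptyset|_X^2-2\mu g\,|x_\emptyset|^2+(1-2\mu g)\sum_\omega|v_\omega|_{\Omega_X}^2
\qquad(h\in\cH),
\]
where $2\mu g\le1/2$. With \eqref{eq:value}, this gives $X-X_\star\preceq2\mu gI$. With
Lemma~\ref{lm:gain} again, it gives
\begin{equation}\label{eq:coercive}
\sum_\omega|x_\omega|^2\le2g\,J_W(h)\qquad(h\in\cH_0).
\end{equation}

Keep $g$ fixed, and for any upper solution $X'$ for $W$ put $\theta(X')=2g\|X'-X_\star\|$. Then
$\theta(X)\le4\mu g^2\le1/2$. The residual of $X'$ is at most $X'-X_\star$. So by \eqref{eq:coercive}, the
anchor $\wtd W$ of $X'$ satisfies
\[
J_{\wtd W}-J_W\le\theta(X')J_W\le\theta(X')J_{\wtd W}\quad\text{on }\cH_0 .
\]
If $\theta(X')<1$, then by Theorem~\ref{thm:pade}(1) and (3) the Newton step from $X'$ returns an upper
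solution $X''$ with $\theta(X'')\le\theta(X')^2$. As $2g\ge1$, the error bound follows by induction. The
gains are stabilizing by Lemma~\ref{lm:upper}(1).
\end{proof}

\section{SCARE}\label{sec:scare}

For \eqref{eq:scare} we assume:
\begin{enumerate}[(C1)]
\item $R\succ0$ and $\begin{bmatrix}Q&L\\L^{\T}&R\end{bmatrix}\succeq0$;
\item \eqref{eq:scare} has a solution $X_\star\succeq0$ that is stabilizing. This means that, with
$F_\star=-(R+\sum_{i\ge1}B_i^{\T}X_\star B_i)^{-1}M$ and $\bar A_i=A_i+B_iF_\star$, the operator
\[
\mathscr L(Z)=\bar A_0^{\T}Z+Z\bar A_0+\sum_{i=1}^{r-1}\bar A_i^{\T}Z\bar A_i
\]
has its spectrum in the open left half-plane.
\end{enumerate}
By the substitution of Section~\ref{sec:sdare} and a scaling of the input, we take $L=0$ and $R=I$. By
(C2), the solution $Z_\star$ of $\mathscr L(Z_\star)=-I$ is positive definite. Define
\begin{equation}\label{eq:kappac}
\kappa_c=\max\{4,\ \|A\|,\ \|B\|,\ \|X_\star\|,\ \|Z_\star\|\}.
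\end{equation}

We use the M\"obius transformation of Guo and Liang \cite[Theorem 3.1]{GL23}. Written as a change of
variables, it needs no detectability and its effect on the condition number is easy to follow. Choose
$\tau$ with $\|A_0\|+1\le\tau\le4(\|A_0\|+1)$, and put
\[
\xi=\frac{(\tau I-A_0)x-B_0u}{\sqrt{2\tau}},\qquad
\xi_0=\frac{(\tau I+A_0)x+B_0u}{\sqrt{2\tau}},\qquad
\xi_i=A_ix+B_iu\quad(i\ge1).
\]
Then $x=(\tau I-A_0)^{-1}(\sqrt{2\tau}\,\xi+B_0u)$. So there are matrices $\widehat A_i$, $\widehat B_i$
with $\xi_i=\widehat A_i\xi+\widehat B_iu$ for all $i\ge0$, and
\begin{equation}\label{eq:Bhat}
\widehat B_0=\sqrt{2\tau}\,(\tau I-A_0)^{-1}B_0,\qquad
\widehat B_i=A_i(\tau I-A_0)^{-1}B_0+B_i\quad(i\ge1).
\end{equation}
As a form in $(\xi,u)$, the cost $|x|_Q^2+|u|^2$ is semidefinite, and its control block is at least $I$.
These data define the \emph{transformed SDARE}, which satisfies (D1).

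\begin{lemma}\label{lm:cayley}
The matrix $X_\star$ is the stabilizing solution of the transformed SDARE. The condition number
\eqref{eq:kappa} of that equation satisfies $\log\kappa=O(\log\kappa_c)$.
\end{lemma}

\begin{proof}
For every symmetric $Z$,
\begin{equation}\label{eq:cayley}
\xi_0^{\T}Z\xi_0-\xi^{\T}Z\xi=2x^{\T}Z(A_0x+B_0u).
\end{equation}
Together with \eqref{eq:scare}, this gives
\[
|x|_Q^2+|u|^2+\sum_{i\ge0}|\xi_i|_{X_\star}^2-|\xi|_{X_\star}^2=|u-F_\star x|_{\Omega}^2,
\qquad\Omega=I+\sum_{i\ge1}B_i^{\T}X_\star B_i .
\]
Since $\bar A_0^{\T}Z_\star+Z_\star\bar A_0\prec0$, the matrix $\tau I-\bar A_0$ is invertible. Thus for
each $\xi$ there is exactly one $u$ with $u=F_\star x$, and for it
$\xi=(\tau I-\bar A_0)x/\sqrt{2\tau}$. The minimum of the left-hand side over $u$ is therefore zero. So
$X_\star$ solves the transformed SDARE, and its gain $\widehat F$ selects this $u$.

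Let $\widehat\opS$ be the closed-loop operator of $\widehat F$. By \eqref{eq:cayley},
\[
\xi^{\T}\big(Z_\star-\widehat\opS(Z_\star)\big)\xi=-x^{\T}\mathscr L(Z_\star)x=|x|^2
\ge\frac{2\tau|\xi|^2}{\|\tau I-\bar A_0\|^2}.
\]
Hence $\widehat F$ is stabilizing, and
$(I-\widehat\opS)^{-1}(I)\preceq\|\tau I-\bar A_0\|^2Z_\star/(2\tau)$.

We have $\|F_\star\|\le\kappa_c^2+\kappa_c^3$, $1\le\tau\le5\kappa_c$ and $\|(\tau I-A_0)^{-1}\|\le1$. So
the last bound and \eqref{eq:Bhat} show that $\|(I-\widehat\opS)^{-1}(I)\|$ and $\|\widehat B\|$ are at
most $\kappa_c^{O(1)}$. Removing the cross term from the transformed SDARE changes neither of these
quantities nor the control weight, which is at least $I$. Therefore $\Gamma(X_\star)\le\kappa_c^{O(1)}$,
and Lemma~\ref{lm:kappa} gives the claim.
\end{proof}

Lemma~\ref{lm:cayley} and Theorem~\ref{thm:main} now give the continuous-time result.

\begin{theorem}[Convergence of Pad\'e iteration for SCAREs]\label{thm:scare}
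Assume \textup{(C1)} and \textup{(C2)}, and apply \textup{(S1)--(S3)} to the transformed SDARE. Then
\textup{(S1)} and \textup{(S2)} end after $O(\log\kappa_c)$ steps, each of which solves
$O(\log\log\kappa_c)$ Stein equations with one operator. After $j\ge0$ steps of \textup{(S3)}, each of
which solves one Stein equation,
\[
0\preceq X-X_\star\preceq2^{-2^j}I .
\]
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

For semidefinite weights with $R\succ0$, the R-quadratic convergence that Guo and Liang obtained with
matrices of order $r^{2^k}n$ is available with matrices of polynomial size, after an initial phase of
$O(\log\kappa)$ steps, whenever a semidefinite stabilizing solution exists. The large Toeplitz matrices
still govern the analysis, through Theorem~\ref{thm:backward}, but they are never formed. With the
pointwise estimate $\Delta\preceq\eta2^{\ell-4}Q$ in place of that theorem, the same argument would call
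for orders $p$ proportional to $\log\kappa$, and hence for about $\log^2\kappa$ Stein equations.

The comparison with doubling concerns the worst case for a given condition number. On a particular
equation doubling may take fewer steps, and for $r=1$ it has no growth to remove. A dense factorization of
a Stein operator costs $O(n^6)$ operations, so large problems would need inexact solves, which we have not
analyzed. Nor have we analyzed rounding errors. Hankel matrices such as the one in \eqref{eq:pade} tend to
be ill-conditioned, and an implementation would probably have to orthogonalize the basis in
\eqref{eq:ritz}. Finally, we do not know whether the factor $\log\log\kappa$ in the number of right-hand
sides can be removed.

\begin{thebibliography}{99}

\bibitem{AR26}
J.~Ackermann and T.~Reis.
Low-rank iterative computation of available storage for stochastic passive systems.
arXiv:2611.41276, 2026.

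\bibitem{RZ00}
M.~Ait~Rami and X.~Y. Zhou.
Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls.
\emph{IEEE Trans. Automat. Control}, 45:1131--1143, 2000.

\bibitem{And78}
B.~D.~O. Anderson.
Second-order convergent algorithms for the steady-state Riccati equation.
\emph{Internat. J. Control}, 28:295--306, 1978.

\bibitem{CWC26}
X.~Cao, B.-C. Wang, and Y.~Cao.
Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment
approach. arXiv:2608.05953, 2026.

\bibitem{DH01}
T.~Damm and D.~Hinrichsen.
Newton's method for a rational matrix equation occurring in stochastic control.
\emph{Linear Algebra Appl.}, 332--334:81--109, 2001.

\bibitem{GM10}
G.~H. Golub and G.~Meurant.
\emph{Matrices, Moments and Quadrature with Applications}.
Princeton University Press, 2010.

\bibitem{GMS21}
B.~Gravell, P.~Mohajerin~Esfahani, and T.~Summers.
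Learning optimal controllers for linear systems with multiplicative noise via policy gradient.
\emph{IEEE Trans. Automat. Control}, 66, 2021. See also arXiv:1905.13547.

\bibitem{GL23}
Z.-C. Guo and X.~Liang.
Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically.
\emph{SIAM J. Matrix Anal. Appl.}, 44, 2023. arXiv:2207.11220.

\bibitem{GL24}
Z.-C. Guo and X.~Liang.
An RADI-type method for stochastic continuous-time algebraic Riccati equations.
arXiv:2403.02940, 2024.

\bibitem{HTGVH26}
K.~Handwerker, F.~Th\"ommes, L.~G\"unther, B.~Varga, and S.~Hohmann.
Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent
noise. arXiv:2608.17940, 2026.

\bibitem{HKLL24}
T.-M. Huang, Y.-C. Kuo, R.-C. Li, and W.-W. Lin.
Numerical solutions for stochastic continuous-time algebraic Riccati equations.
arXiv:2401.11774, 2024.

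\bibitem{HLL18}
T.-M. Huang, R.-C. Li, and W.-W. Lin.
\emph{Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations}.
SIAM, 2018.

\bibitem{KP70}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski.
The main triangle projection in matrix spaces and its applications.
\emph{Studia Math.}, 34:43--68, 1970.

\bibitem{MRRS00}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert.
Constrained model predictive control: stability and optimality.
\emph{Automatica}, 36:789--814, 2000.

\bibitem{NN94}
Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}.
SIAM, 1994.

\bibitem{TVV20}
S.~Telen, M.~Van~Barel, and J.~Verschelde.
A robust numerical path tracking algorithm for polynomial homotopy continuation.
\emph{SIAM J. Sci. Comput.}, 42, 2020.

\bibitem{ZFCW15}
L.~Zhang, H.-Y. Fan, E.~K.-W. Chu, and Y.~Wei.
Homotopy for rational Riccati equations arising in stochastic optimal control.
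\emph{SIAM J. Sci. Comput.}, 37, 2015.

\end{thebibliography}

\end{document}
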